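# Determining an Ordinal Embedding of Random Points in Fixed Dimension $d\ge2$ Takes $\Theta(n(\log n)^{(3d-1)/2})$ Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many comparisons of the form "is $a$ closer to $b$ or to $c$?" are needed before the answers to all the others are forced? For $n$ points in $\mathbb R^d$, Jamieson and Nowak proved a lower bound of order $dn\log n$, proposed an algorithm that asks a comparison only when its answer is ambiguous, and conjectured that it attains the bound. We settle the question in each fixed dimension $d\ge2$, for points drawn independently from a bounded density that has bounded support and is bounded away from zero on some ball. With probability tending to one, every set of comparisons that forces all the others has size $\Omega(n(\log n)^{(3d-1)/2})$. Given an exact ambiguity test, the algorithm of Jamieson and Nowak asks $O(n(\log n)^{(3d-1)/2})$ comparisons in expectation. On such data their algorithm is therefore optimal, up to a constant factor, among algorithms that never err, but the conjectured rate is false.**

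## I. Introduction

Suppose that $n$ objects occupy unknown positions in $\mathbb R^d$ and that we may ask which of two objects is closer to a third. There are order $n^3$ such questions, but in low dimension most answers follow from the others. Jamieson and Nowak [1] asked for the smallest number of answers that determine all the rest.

They proved by counting that order $dn\log n$ queries are necessary. They also proposed a sequential algorithm that adds one object at a time and skips every comparison whose answer is already implied. They conjectured that it is optimal up to a constant factor, and that it makes $O(dn\log n)$ queries.

We show that, on random data, the first conjecture is true and the second is false. Fix $d\ge2$, and let the points be independent with a bounded density that has bounded support and is bounded below on some ball. Then the smallest determining set, and the expected number of queries made by the sequential algorithm, both have order
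$$n(\log n)^\gamma,\qquad \gamma=\frac{3d-1}{2}.$$
This is $n\log^{5/2}n$ in the plane and $n\log^4n$ in three dimensions. The lower bound holds even for someone who knows the points and only has to exhibit a determining set. It therefore applies to every adaptive algorithm that never errs.

The reason is that points can move together. A typical point, moved alone, reverses a comparison after travelling a distance of about $n^{-2}$. That comparison can be repaired by moving its other two points slightly less, the comparisons they disturb can be repaired in turn, and so on. This cascade dies out before it meets itself, even when the first displacement has order $(\log n)^\gamma/n^2$. Hence most comparisons that are this close to a tie can be reversed with no other effect, and each of them must be asked. Conversely, a larger displacement must spread through the sample, and we show that it then comes from a similarity of the whole configuration.

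Section II reviews earlier work. Section III proves the lower bound. Section IV bounds the distance between embeddings that give the same answers, and Section V uses this to analyze the sequential algorithm. Sections VI and VII interpret the results and state their limits.

## II. Related work

Shepard [2] argued that ordinal data on many points nearly fix their positions. Kleindessner and von Luxburg [3], Arias-Castro [4], and Arias-Castro, Berenfeld and Kane [5] proved uniqueness up to similarity in the large-sample limit. We use one qualitative theorem from [4].

Ellenberg and Jain [6] distinguish two questions: how many comparisons determine the rest, and how accurately all of them determine the points. They study the second, proving nearly sharp worst-case rates on the line. For random points in higher dimension, their experiments suggest an error near $n^{-2}$. Our subject is the first question, although the upper bound requires an answer to the second. Jain, Jamieson and Nowak [7] bound the prediction error obtained from noisy random comparisons, which does not require every answer to be determined.

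The rule of asking only ambiguous queries goes back to Cohn, Atlas and Ladner [8]. Jamieson and Nowak [9] applied it to ranking objects with *known* positions by their distance from one unknown point. Bodini [10] recently showed that, for uniform points on a sphere, the cost of that ranking algorithm is logarithmic in $n$ with a constant of order $d^{3/2}$. When all positions are unknown, we find that the power of the logarithm changes.

A determining set is a teaching set in the sense of Goldman and Kearns [11], and bounding its size by essential examples is standard [12]. Our exponential weighting of cascades is the usual first-moment method for branching random walks [13]. Growing two trees until they can be joined is familiar from first-passage percolation [14].

## III. The geometry of an embedding

An embedding is a vector $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$. A comparison $\tau=(a;b,c)$ has an *anchor* $a$ and two *items* $b,c$, all distinct. Its answer is the sign of
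$$G_\tau=G(x_a;x_b,x_c)=\tfrac12\left(|x_a-x_b|^2-|x_a-x_c|^2\right).$$
Exchanging the items gives the same comparison. As in [1], we exclude embeddings with ties, call two embeddings *equivalent* if they give the same answers, and call an equivalence class an *$nd$-cell*.

A set of comparisons *determines* $x$ if every embedding that agrees with $x$ on that set is equivalent to $x$. A comparison is *essential* if some embedding disagrees with $x$ on it and on no other. A determining set contains every essential comparison.

Our model is the following.

**(A)** *The dimension $d\ge2$ is fixed. The points are independent with a bounded density $f$ that has bounded support and is bounded away from zero on some ball.*

The letters $C$ and $\kappa$ denote positive constants that depend only on $d$ and $f$ and may change from line to line. A subscript indicates further dependence. We take $n$ sufficiently large and write
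$$R_n=(\log n)^\gamma/n^2 .$$

### A. Near ties

In this section we scale the support of $f$ into the unit ball, and all points range over that ball. The gradients of $G_\tau$ with respect to $x_a,x_b,x_c$ are
$$x_c-x_b,\qquad x_b-x_a,\qquad x_a-x_c .$$
Their lengths are the sides of the triangle.

Put
$$L_0=(10\beta)^{-\gamma}R_n,\qquad w=24L_0,\qquad \rho=n^{-1/2},$$
where $\beta$ is a constant chosen later. A comparison is a *near tie* if $|G_\tau|\le w$. It is *regular* if all three sides are at least $\rho$.

**Lemma 1.**

*(a) If two points of a comparison are fixed at distance $t$, the third points with $|G|\le s$ have volume at most $Cs/t$. If one point is fixed, the pairs with $|G|\le s$ have volume at most $Cs$.*

*(b) If one point is fixed, the pairs that complete an irregular near tie have volume at most $Cw\rho$.*

*(c) Let $\tau\ne\tau'$ be comparisons on $\{p,q,q'\}$ and $\{z,q,q'\}$, where $z=p$ is allowed. Fix $x_p$ and $x_z$. The pairs $(x_q,x_{q'})$ for which both are near ties, and distinct objects are at least $\rho$ apart, have volume at most $Cw^{3/2}/\rho$.*

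*Proof:* (a) A free anchor lies in a slab of width $2s/t$. A free item lies in a spherical shell, whose volume is at most $Cs$ because $d\ge2$. The second assertion follows because $1/t$ is locally integrable.

(b) If a side at the fixed point is shorter than $2\rho$, integrate (a) over $t\le2\rho$ to get $Cw\rho^{d-1}$. Otherwise the opposite side is shorter than $\rho$. The fixed point is then the anchor, since any other anchor gives $|G|>\rho^2>w$. Given one item at distance $r$ from the anchor, the other lies in a shell of width $Cw/r$ and in a ball of radius $\rho$. Integrating $Cw\rho^{d-1}/r$ proves the claim.

(c) Name $q,q'$ so that $q'$ is not the anchor of $\tau$, and fix $x_q$. Then $\tau$ confines $x_{q'}$ to a shell of volume $Cw$ and radius at least $\rho/2$.

If the anchors of $\tau$ and $\tau'$ differ, one of $G_{\tau'}$ and $G_\tau\pm G_{\tau'}$ is affine in $x_{q'}$ with gradient of length at least $\rho$. So $x_{q'}$ also lies in a slab of width $Cw/\rho$. This slab contains a fraction at most $Cw^{1/2}/\rho$ of each sphere in the shell.

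If the anchors agree, both are $q$, and $z\ne p$. Then $|G(x_q;x_p,x_z)|\le2w$, and two applications of (a) give the smaller bound $C(w/\rho)^2$. ■

### B. Repairing a comparison

By the triangle inequality, two points of a comparison can offset the effect of the third without moving further than it did. We measure displacements against the weight
$$h(z)=1+|z|^2/24 .$$
Its convexity makes the repair cheaper when the anchor lies midway between the items.

Suppose object $p$ is displaced by $e_p=Lh(x_p)v$, where $|v|=1$. We call $L$ the *level* of the displacement. Let $\tau$ be a regular comparison containing $p$, and let $\nu_q$ be the gradient of $|G_\tau|$ with respect to $x_q$. We say that $\tau$ is *threatened* if $-\nu_p\cdot e_p>|G_\tau|/2$. Its *repair* displaces each of the other two objects $q$ by
$$e_q=L'h(x_q)\frac{\nu_q}{|\nu_q|},\qquad L'=\frac{-\nu_p\cdot e_p-|G_\tau|/2}{W},\qquad W=\sum_{q\ne p}|\nu_q|h(x_q). \tag{1}$$
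To first order, the three displacements together halve $G_\tau$.

**Lemma 2.** *Let $0<L\le L_0$. Every repair has $L'<L$. For each $s>0$, the positions of the other two objects for which $\tau$ is regular and threatened, with $L'\ge(1-s)L$, have volume at most $CLs^\gamma$. The constant does not depend on $\beta$.*

*Proof:* Write $x_b=x_a+ru$ and $x_c=x_a+r'u'$ with unit vectors $u,u'$, and let $t=|x_b-x_c|$. If $p$ is an item, take $p=b$.

A threat implies $|G|\le CL(r+r')$, so $|r-r'|\le CL$. In polar coordinates about the anchor this gives volume at most $CL$, which suffices unless $s$ is small. Since $r\ge\rho\gg L$, it also gives $r/2\le r'\le2r$.

Put $\theta=|u+u'|$. Let $\Theta=t/r$ if $p=b$, and $\Theta=r^2+\theta^2$ if $p=a$. We claim that
$$W-|\nu_p|h(x_p)\ \ge\ r\Theta/48-2|r-r'| . \tag{2}$$
For $p=b$, the left side is $th(x_a)+r'h(x_c)-rh(x_b)$. The claim follows because $1\le h\le2$, $r\le2$, and $h$ is $\frac1{12}$-Lipschitz.

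For $p=a$, use
$$W=(r+r')h(x_a)+\frac{x_a\cdot(r^2u+r'^2u')}{12}+\frac{r^3+r'^3}{24},\qquad r+r'-t=\frac{rr'\theta^2}{r+r'+t}\ge\frac{r\theta^2}{6}.$$
The left side of (2) is therefore at least $r(\theta^2/6-r\theta/12+r^2/24)-|r-r'|$. The expression in parentheses is at least $(r^2+\theta^2)/48$, which proves (2).

Let $\varphi$ be the angle between $v$ and $-\nu_p$. By (1), the condition $L'\ge(1-s)L$ reads
$$\big(W-|\nu_p|h(x_p)\big)+|\nu_p|h(x_p)(1-\cos\varphi)+\frac{|r-r'|(r+r')}{4L}\le sW .$$
Since $r\gg L$, the third term absorbs the negative term in (2). As $W\le Cr$, we obtain
$$\Theta+\frac{|\nu_p|}{r}(1-\cos\varphi)+\frac{|r-r'|}{L}\le Cs .$$
Because $\Theta>0$, this is impossible for $s=0$. Thus $L'<L$.

Now let $s$ be small. In both cases $r'$ lies within $CLs$ of $r$.

If $p=b$, then $u$ is within $C\sqrt s$ of $\pm v$, and $u'$ is within $Cs$ of $u$. The volume is at most
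$$C\cdot Ls\cdot s^{(d-1)/2}\cdot s^{d-1}=CLs^\gamma .$$

If $p=a$, then $r\le C\sqrt s$ and $u'$ is within $C\sqrt s$ of $-u$. Hence $t\ge r$, and $u$ is within $C\sqrt s$ of $\pm v$. The volume is at most
$$C\cdot Ls\cdot s^{(2d-1)/2}\cdot s^{d-1}=CLs^{2d-1/2}\le CLs^\gamma. \qquad ■$$

### C. A lower bound on the query complexity

We now reverse one comparison and repair everything that this threatens.

**Theorem 1.** *Under (A), with probability tending to one, at least $\kappa n(\log n)^\gamma$ comparisons are essential. Every determining set then has at least this size, and every algorithm that never errs makes at least this many queries.*

*Proof:* Call a comparison a *seed* if its sides are at least $r_0$ and $r_0L_0/4\le|G|\le r_0L_0/2$. For a small constant $r_0$, a given comparison is a seed with probability of order $L_0$. This follows from Lemma 1(a) and the lower bound on $f$ in a ball.

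A *cascade* is a sequence $\tau_0,\dots,\tau_k$, with displacements, built as follows. The comparison $\tau_0$ is a seed. Its item $p$ of smaller index is displaced at level $L_0$ in the direction $-\nu_p$, and its other two objects are not displaced. Each later $\tau_i$ is regular and contains exactly one earlier object, its *parent*. It is threatened by its parent, and its two new objects are displaced by (1).

A *defect* of a cascade is any of the following:

1. two of its objects at distance less than $\rho$;
2. an irregular near tie containing exactly one of its objects;
3. a near tie, other than $\tau_0,\dots,\tau_k$, containing at least two of its objects.

A seed is *spoiled* if some cascade starting from it has a defect.

*Unspoiled seeds are essential.* By Lemma 1(a), with probability $1-o(1)$ every comparison has $|G|\ge n^{-7/2}$. Assume this. Take a maximal cascade from an unspoiled seed, apply its displacements, and leave all other objects fixed. All levels are at most $L_0$, so the first-order change in any $G_\tau$ is at most $12L_0=w/2$.

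To first order, the seed changes sign and its absolute value does not decrease. Every other comparison keeps its sign and at least half its absolute value. For $\tau_1,\dots,\tau_k$ this follows from (1), and for comparisons that are not near ties it follows from the bound $w/2$. Any remaining comparison that meets the cascade meets it in one object and is regular, so by maximality it is not threatened.

The second-order terms are $O(L_0^2)=o(n^{-7/2})$. Hence exactly one answer changes.

*Cascades are small.* Put $\Phi(L)=\exp(\beta(n^2L)^{1/\gamma})$. Consider an object at level $L$. Write $\ell=(n^2L)^{1/\gamma}$ and $S=1-L'/L$, so that $\Phi(L')/\Phi(L)\le e^{-\beta\ell S/\gamma}$. By Lemma 2, the repairs that this object triggers displace, in expectation, at most $C(\ell s)^\gamma$ objects with $S\le s$. Summing over the displaced objects gives
$$\mathbb E\sum\frac{\Phi(L')}{\Phi(L)}\le\int_0^\infty\frac{\beta\ell}{\gamma}e^{-\beta\ell s/\gamma}\,C(\ell s)^\gamma\,ds\le C\beta^{-\gamma}.$$
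Choose $\beta$ so that this is at most $1/2$.

A *chain* of length $j$ is a sequence of $j$ repairs on new objects, each triggered by an object of the previous one, with one object of the last repair marked as its end. Integrate over the new pairs, last pair first. The expected number of such chains from a given object is at most
$$2^{-j}\Phi(L_0)=2^{-j}n^{1/10}. \tag{3}$$
This holds conditionally on the positions of any objects used before the chain begins.

*Few seeds are spoiled.* Given a cascade with a defect, choose a defect of type 1 if there is one. Otherwise all its objects are at least $\rho$ apart. The chosen defect involves at most three cascade objects. Keep only the comparisons from which these objects descend. The result is a cascade with the same defect, and its last comparison introduces an object of the defect.

Suppose the last comparison is not the seed, and remove it. What remains is the seed and at most three chains, ending at the removed comparison's parent and at the other objects of the defect. Each chain starts in the seed or in an earlier chain. By (3), given the seed, the expected number of these marked structures is at most
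$$Cn^{3/10}\sum_{j_1,j_2,j_3\ge0}(1+j_1)(1+j_1+j_2)\,2^{-j_1-j_2-j_3}\le Cn^{3/10}.$$

Now restore the last comparison on a given pair of new objects. It is a regular near tie. By Lemma 1, the probability that it occurs and creates the defect is bounded as follows.

| Defect | Bound |
|---|---|
| Type 1 | $C\rho^d\cdot w/\rho$ |
| Type 2 | $Cw\cdot n^2w\rho$ |
| Type 3, with an object outside the cascade | $Cw\cdot nw/\rho$ |
| Type 3, with one new and two earlier objects | $C(w/\rho)^2$ |
| Type 3, with both new objects and an earlier one | $Cw^{3/2}/\rho$ |

Each entry is at most $Cwn^{-1/2}(\log n)^\gamma$. The same bounds apply when the cascade consists of the seed alone, with one of its objects treated as the parent. So a given comparison is a spoiled seed with probability at most
$$C\big(1+L_0\,n^{3/10}n^2\big)\,wn^{-1/2}(\log n)^\gamma=o(L_0). \tag{4}$$

Finally, consider any fixed set of $m\ge n^{2/3}$ objects. The number of seeds in it has mean of order $m^3L_0$, which tends to infinity. By Lemma 1(a), its variance is at most $C(m^5L_0^2+m^3L_0)$. Chebyshev's inequality, together with Markov's inequality applied to (4), shows that the set contains at least $\kappa m^3L_0$ unspoiled seeds with probability tending to one. Take $m=n$. ■

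### D. The inefficiency of landmarks

The landmark method of [1] asks only comparisons that involve one of a randomly chosen set of landmarks. In the experiments reported there it saved little over sorting. The last paragraph of the proof gives an asymptotic explanation.

**Corollary 1.** *Under (A), choose at most $n-n^{2/3}$ landmarks independently of the positions. With probability tending to one, the comparisons that involve a landmark do not determine $x$.*

*Proof:* With probability tending to one, the remaining objects contain an essential comparison. ■

## IV. The size of an $nd$-cell

In this section the points are uniform in $B_1$, where $B_r$ is the ball of radius $r$ about the origin. We write $|E|$ for normalized volume. Define
$$\Delta(y)=\inf_S\max_i|Sy_i-x_i|,$$
where $S$ ranges over similarities. We will show that $\Delta(y)\le CR_n$ for every $y$ equivalent to $x$. Throughout, $\eta$ is a small fixed number.

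### A. Locating one object

The following estimate will produce the near ties we need.

**Lemma 3.** *Let $E\subset B_1\times B_1$ be measurable, and put $\sigma(z)=|\{a:(a,z)\in E\}|$. Suppose that $|\{z:(a,z)\in E\}|\le\zeta$ for every $a$. Draw independent uniform points $a_1,\dots,a_N$, and let $U$ be the set of $z$ with $(a_i,z)\in E$ for some $i$. Then*
$$\mathbb E|U|=\int\big(1-(1-\sigma)^N\big),\qquad \Pr\big(|U|\le\mathbb E|U|-s\big)\le e^{-2s^2/(N\zeta^2)}. \tag{5}$$
*If also $\sigma\le C/N$, and $z_1,\dots,z_N$ are further independent uniform points, then the probability that no $(a_i,z_j)$ lies in $E$ is at most*
$$e^{-\kappa N^2|E|}+e^{-\kappa N|E|^2/\zeta^2}. \tag{6}$$

*Proof:* Changing one $a_i$ changes $|U|$ by at most $\zeta$, so (5) follows from Fubini's theorem and the bounded differences inequality [15]. If $\sigma\le C/N$, then $\mathbb E|U|\ge\kappa N|E|$. Apply (5) with $s=\mathbb E|U|/2$, and note that all the $z_j$ miss $U$ with probability $(1-|U|)^N$. ■

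**Lemma 4.** *Fix $R\ge1$ and $z\in B_R$, and allow constants to depend on $R$. Each of the following holds with probability at least $1-n^{-5}$.*

*(a) Whenever $v,v'\in B_{1/2}$ are equidistant from $z$ and $|v-v'|\ge\eta$, there are objects $b,c$ within $\eta$ of $v,v'$ respectively with $0<G(z;x_b,x_c)\le C_\eta n^{-2}\log n$.*

*(b) Suppose that $|y_i-x_i|\le M\le\kappa$ for the objects in $B_{1/2}$, and that $z'$ ranks these $y_i$ by distance as $z$ ranks the $x_i$. Then $|z'-z|\le C(M+n^{-2}\log n)$.*

*Proof:* (a) Take an $\eta/4$-net of the admissible pairs $(v,v')$. For a pair in the net, let $E$ consist of the pairs within $\eta/10$ of $v$ and within $\eta/2$ of $v'$ that have $0<G\le s$. Its volume is at least $\kappa_\eta s$, and its sections have volume at most $Cs$. Apply (6) with $N=\lfloor n/2\rfloor$ and $s=C_\eta n^{-2}\log n$.

(b) The hyperplane through $z$ with unit normal $\nu$ meets $B_{1/4}$ whenever $|\nu\cdot z|\le1/4$. Since $d\ge2$, some such $\nu$ satisfies $\nu\cdot(z'-z)\ge\kappa|z'-z|$. Take a point $o\in B_{1/4}$ on that hyperplane, and apply (a) to $o\pm\nu/8$ with a small constant $\eta$. For the resulting objects,
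$$0<G(z';y_b,y_c)\le Cn^{-2}\log n-\kappa|z'-z|+C(1+|z'-z|)M .$$
This proves the claim when $M$ is small. ■

We also need a qualitative starting point. We use Theorem 1 of [4] in the following form. If $\Gamma$ is dense in an open ball, and $F:\Gamma\to\mathbb R^d$ satisfies
$$|z-z'|<|z-z''|\ \Longrightarrow\ |F(z)-F(z')|\le|F(z)-F(z'')|,$$
then $F$ is constant or is the restriction of a similarity. The compactness argument below follows [4] and [5].

**Lemma 5.** *With probability at least $1-e^{-\kappa_\eta n}$, every $y$ equivalent to $x$ has $\Delta(y)\le\eta/2$.*

*Proof:* It suffices to prove this for every sufficiently dense configuration in $B_1$. If that fails, take increasingly dense counterexamples, with each $y$ normalized to have diameter one and contain the origin.

Let $\Gamma$ be countable and dense in the interior of $B_1$. Along a subsequence, for each $z\in\Gamma$, the $y$-position of the object nearest to $z$ converges to some $F(z)$. The cited theorem applies to $F$. Let $(p,p')$ be any subsequential limit of pairs $(x_i,y_i)$, where $i$ may vary.

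If $F$ is constant, choose $z,z'\in\Gamma$ with $|z-p|<|z-z'|$. Then $|F(z)-p'|\le0$. So the diameter of $y$ tends to zero, a contradiction.

Otherwise we may assume that $F$ is the identity. Then no bisector of two points of $\Gamma$ strictly separates $p$ from $p'$. Since $d\ge2$, this forces $p=p'$. So $\Delta(y)\to0$, again a contradiction. ■

### B. How a displacement spreads

Let $y=x+e$ be equivalent to $x$, and put $M=\max_i|e_i|$. Say that $c$ *follows* $b$ from the anchor $a$, with *window* $g$, if
$$\tfrac18\le|x_b-x_a|\le\tfrac14,\qquad 0<|x_c-x_a|-|x_b-x_a|\le g .$$
We use the same language for positions. If $u$ is the unit vector from $x_a$ to $x_b$, then
$$u\cdot e_c\ \ge\ u\cdot e_b-g-CM|x_c-x_b|-CM^2. \tag{7}$$
To see this, expand both sides of $|y_b-y_a|<|y_c-y_a|$ using
$$0\le|z+\xi|-|z|-\frac{z\cdot\xi}{|z|}\le\frac{|\xi|^2}{2|z|}. \tag{8}$$
The directions from $x_a$ to $x_b$ and to $x_c$ differ by at most $16|x_c-x_b|$, which gives (7).

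Call a set of objects *separated* if its mutual distances are at least $n^{-3/4}$. We need two facts about such sets.

First, except with probability $Cn^{-5}$, no object has twelve others within distance $n^{-3/4}$. On this event, every set has a separated subset that contains any prescribed member and at least one thirteenth of its members.

Second, suppose that a position follows two separated objects from the same anchor, with windows at most $g$. Then the anchor lies in a slab of width $Cgn^{3/4}$, and the position lies in a shell of volume $Cg$. Such (anchor, position) pairs therefore have volume at most
$$Cg^2n^{3/4}. \tag{9}$$

For a large constant $D$ depending only on $d$, put
$$\varepsilon=\frac{\eta^2}{\log n},\qquad g=\frac{D\varepsilon^{1-\gamma}}{n^2},\qquad k=\frac{n\varepsilon^\gamma}{D},\qquad k_1=\lfloor k/26\rfloor,\qquad m=\lceil\log n\rceil .$$

**Lemma 6.** *With probability at least $1-Cn^{-4}$, the following holds for every equivalent $y$ with $M\le n^{-1/2}$, every object $p$ in $B_{1/2}$, and every signed coordinate vector $v$. There is a separated set of $k_1$ objects $q$, all within $2\eta^2$ of $x_p$, such that*
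$$v\cdot e_q\ge v\cdot e_p-C\eta M-C_\eta R_n .$$

*Proof:* For each unit vector $u$, fix measurably an orthonormal basis $\xi_1,\dots,\xi_{d-1}$ of $u^\perp$. For a sign vector $s\in\{\pm1\}^{d-1}$, let $K(u,s)$ consist of the normalizations of the vectors
$$u+\sqrt\varepsilon\sum_i s_it_i\xi_i,\qquad 0\le t_i\le1 .$$
This set has surface measure of order $\varepsilon^{(d-1)/2}$. For any vector $z$, choosing $s$ so that all $s_i\,\xi_i\cdot z\ge0$ gives
$$u'\cdot z\ge u\cdot z-d\varepsilon|z|\qquad\text{for all }u'\in K(u,s). \tag{10}$$

*Trees.* We consider rooted trees whose nodes are objects in $B_{2/3}$. Each node $b$ has a direction $u_b$, a sign vector $s_b$, and a weight $\omega_b$. The root has weight $m$ and a signed coordinate direction. The other nodes have weight one.

Let $E_b$ be the set of pairs of positions $(a,z)$ such that:

- $z$ follows $x_b$ from $a$ with window $\omega_bg$;
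- the direction from $a$ to $x_b$ lies in $K(u_b,s_b)$;
- $\varepsilon/2\le|z-x_b|\le\varepsilon$.

Each child $c$ of $b$ must come with an anchor object $a$ such that $(x_a,x_c)\in E_b$, and $u_c$ is the direction from $x_a$ to $x_b$. All nodes and anchors are distinct. These definitions do not involve $y$.

The volume of $E_b$ has order
$$\varepsilon^{(d-1)/2}\cdot\omega_bg\,\varepsilon^{d-1}=\omega_bD/n^2 .$$
Its sections have volume at most $C\omega_bg\varepsilon^{d-1}$ for fixed $a$, and at most $C\omega_bg/\varepsilon$ for fixed $z$.

It follows that the expected number of trees of total weight $t$ is at most $n(CD)^t$. Indeed, there are $n$ choices of root, and at most $C^t$ choices of ordered shape, root direction and signs. Each nonroot node contributes a factor $CD$. If the root has $i$ children, there is an additional factor $m^i/i!\le e^m$, because their order is irrelevant.

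*Every tree can double.* Let $T$ be a tree of weight $t\in[m,k]$ that has a separated subset of nodes of weight at least $t/13$. Put $E=\bigcup_{b\in T}E_b$. By (9) and inclusion–exclusion,
$$|E|\ge\kappa Dt/n^2-Ct^2m^2g^2n^{3/4}\ge\kappa Dt/n^2 .$$
In Lemma 3 we may take $\zeta=Ctg\varepsilon^{d-1}$, and we have $\sigma\le Ctg/\varepsilon\le C/n$.

Let $T'\supseteq T$ be a tree of weight less than $2t$. Condition on its nodes and anchors, and split the remaining objects in half. By (6), the probability that no pair of them lies in $E$ is at most
$$e^{-\kappa Dt}+e^{-\kappa n\varepsilon^{d-1}}\le2e^{-\kappa Dt}.$$
The expected number of pairs $(T,T')$ is at most $n(CD)^{2t}$. For large $D$, the sum of $2n(CD)^{2t}e^{-\kappa Dt}$ over $t\ge m$ is at most $n^{-4}$.

Thus, with the stated probability, every tree of weight at most $k$ can be doubled in weight by adding children of its present nodes, one at a time, provided these children lie in $B_{2/3}$.

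*Choosing the signs.* Now fix $y,p,v$ and put $\tilde e_i=e_i+(M/\eta)v$. Start from the root $p$ with $u_p=v$, and choose each $s_b$ so that (10) holds for $z=\tilde e_b$. Double the tree until its weight exceeds $k$. Its depth is at most $\log_2n$, so all nodes stay within $2\eta^2$ of $x_p$, and hence in $B_{2/3}$. It has at least $k/2$ nodes, and so has a separated subset of $k_1$ nodes.

Inequality (7) is unchanged when $e$ is replaced by $\tilde e$. Together with (10), it shows that each child $c$ of $b$ satisfies
$$u_c\cdot\tilde e_c\ge u_b\cdot\tilde e_b-\omega_bg-C\varepsilon M/\eta-CM^2 .$$
Sum this along the path to a node $q$. Since $g\log n\le C_\eta R_n$ and $M\log n\le\eta$, we get
$$|\tilde e_q|\ge M/\eta+v\cdot e_p-C\eta M-C_\eta R_n .$$
On the other hand, (8) gives $|\tilde e_q|\le M/\eta+v\cdot e_q+\eta M/2$. ■

Joining two such sets shows that nearby objects have nearly the same displacement.

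**Lemma 7.** *With probability at least $1-Cn^{-4}$, every equivalent $y$ with $M\le\eta$ satisfies*
$$|e_p-e_q|\le C\eta M+C_\eta R_n$$
*for all objects $p,q$ in $B_{1/2}$ with $|x_p-x_q|\le\eta^2$.*

*Proof:* Let $j\in\{1,k_1\}$ and $g'=\lambda/(nj)$, where $\lambda$ is large depending on $\eta$. Fix a signed coordinate vector $v$ and two index sets $T,T'$ of size $j$, and condition on their positions. Suppose that each is separated, and that their union lies in $B_{2/3}$ and has diameter at most $5\eta^2$.

Let $Z$ be a ball of radius $\eta^2$ whose center is obtained by moving a point of $T$ a distance $\eta$ perpendicular to $v$. For $b\in T$ and $z\in Z$, the bisector of $x_b$ and $z$ is within angle $C\eta$ of being parallel to $v$. So there is a set of anchors of volume at least $\kappa_\eta g'$ from which $z$ follows $x_b$, with window $g'$ and with direction within $C\eta$ of $v$.

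Let $E$ be the set of all these (anchor, position) pairs. By (9), the overlaps between different $b$ have total volume at most $C(jg')^2n^{3/4}=o(1/n)$. Hence $\sigma(z)\ge\kappa_\eta\lambda/n$ on all but a vanishing fraction of $Z$. We may also take $\zeta=C\lambda/n$.

Use half of the remaining objects as anchors. For large $\lambda$, (5) shows that $U$ covers two thirds of $Z$, except with probability $e^{-\kappa_\eta n}$. The same holds for $T'$ with the direction $-v$. Except with a further probability $e^{-\kappa_\eta n}$, an object $c$ from the other half lies in both covered sets. There are only $\binom nj^2=e^{o(n)}$ choices of $T,T'$, so such an object exists for all of them simultaneously.

Apply (7) twice to this $c$. For some $b\in T$ and $b'\in T'$ we obtain
$$v\cdot(e_b-e_{b'})\le C\eta M+2g' . \tag{11}$$

If $M>n^{-1/2}$, take $T=\{p\}$ and $T'=\{q\}$. Then $g'\le\eta M$.

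If $M\le n^{-1/2}$, let $T$ and $T'$ be the sets given by Lemma 6 for $(p,v)$ and $(q,-v)$. Then $g'\le C_\eta R_n$.

In both cases, (11) gives $v\cdot(e_p-e_q)\le C\eta M+C_\eta R_n$ for every signed coordinate vector $v$. ■

### C. The radius of a cell

**Theorem 2.** *Fix $d\ge2$, and let the points be independent and uniform in $B_1$. With probability at least $1-Cn^{-4}$, every $y$ equivalent to $x$ has $\Delta(y)\le C(\log n)^\gamma/n^2$.*

*Proof:* Take a sequence of small numbers $\eta_j\downarrow0$. Let $\mathcal E_j$ be the event that Lemmas 4, 5 and 7 hold with $\eta=\eta_j$. Here Lemma 4 is applied with each object in turn as $z$ and the others as the sample. For large $n$, this event has probability at least $1-Cn^{-4}$. It suffices to prove the bound on $\mathcal E_1\cap\dots\cap\mathcal E_J$ for some fixed $J$.

If there is no such $J$, we can find a sequence of examples with $n\to\infty$, $J\to\infty$ and $\Delta(y)/R_n\to\infty$. Align each $y$ so that $M\le2\Delta(y)$. Lemma 5 gives $M\to0$.

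By Lemma 7, the bounded functions $x_i\mapsto e_i/M$ are asymptotically equicontinuous on $B_{1/2}$. The Arzelà–Ascoli argument gives a subsequence and a continuous field $V$ such that
$$\max_{x_i\in B_{1/2}}|e_i/M-V(x_i)|\to0 .$$

For distinct positions $a,b$, put
$$\psi(a,b)=\frac{(b-a)\cdot(V(b)-V(a))}{|b-a|^2}.$$
Let $a,b,c$ be distinct interior points of $B_{1/2}$ with $|b-a|=|c-a|$. Lemma 4(a) supplies comparisons that converge to this triple and have $0<G=o(M)$. Their answers are preserved by $y$. Dividing by $M$ and passing to the limit gives $\psi(a,b)\ge\psi(a,c)$. By symmetry, equality holds.

Fix a smaller concentric ball. For small $r$, any two of its points are joined inside $B_{1/2}$ by a path whose steps all have length $r$. Since $\psi$ is symmetric, it takes a single value $\psi(r)$ on segments of length $r$ in that ball. Subdividing a segment shows that the continuous function $r\psi(r)$ is additive. So $\psi$ is a constant $\alpha$ on short segments, and then by subdivision on all segments.

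The field $V_0(z)=V(z)-V(0)-\alpha z$ therefore satisfies $a\cdot V_0(b)+b\cdot V_0(a)=0$ for all $a,b$. Hence $V_0(z)=Az$ for a skew-symmetric matrix $A$.

Apply the similarity $z\mapsto\exp(-M(\alpha I+A))z-MV(0)$ to $y$. The errors of the objects in $B_{1/2}$ become $o(M)$. By Lemma 4(b), the errors of all objects become $o(M)$. This contradicts $M\le2\Delta(y)$. ■

## V. The sequential query selection algorithm

We use the algorithm as described in Sections IV-B and VI of [1]. Suppose that all comparisons among the first $k$ objects are known. The algorithm first builds the ranking anchored at object $k+1$ by inserting objects $1,\dots,k$ in turn. It then inserts object $k+1$ into each of the $k$ existing rankings.

A comparison needed for an insertion is asked only if it is *ambiguous*, meaning that each answer is realized by some embedding in $\mathbb R^d$ consistent with the earlier answers. As in [1], we assume an exact test for ambiguity. The comparisons asked then always determine $x$.

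**Theorem 3.** *Under (A), the sequential algorithm with an exact ambiguity test makes $\Theta(n(\log n)^\gamma)$ queries in expectation. The expected size of the smallest determining set has the same order.*

*Proof:* Theorem 1 gives both lower bounds. It remains to show that adding object $k+1$ costs at most $C(\log k)^\gamma$ queries in expectation, for large $k$.

Choose coordinates so that $f$ is bounded below on $B_1$. Write $f$ as a mixture of the uniform density on $B_1$ and another density, and label each object by its component. Except with probability $e^{-\kappa j}$, at least $\kappa j$ of the first $j$ objects are uniform. Given the labels, all positions are independent.

Apply Theorem 2 to the uniform objects among the first $k$, and apply Lemma 4(b) to each of the others. Except with probability $Ck^{-4}$, every embedding consistent with the known comparisons can be aligned so that its first $k$ points have error at most $CR_k$.

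Suppose that object $k+1$ has ranked the first $j$ objects, where $j$ exceeds a suitable constant. Apply Lemma 4(b) with $z=x_{k+1}$. Except with a further probability $Cj^{-5}$, the error of the new object in every consistent aligned embedding is at most
$$s_j=C\big(R_k+j^{-2}\log j\big).$$
A comparison among the first $k+1$ objects can then be ambiguous only if $|G|\le Cs_j$. This threshold is not random, so by Lemma 1(a) a given comparison meets it with probability at most $Cs_j$.

Inserting object $j+1$ into the new ranking involves at most $j$ comparisons. The insertions into the old rankings involve at most $k^2$ comparisons in total. The expected cost is therefore at most
$$C+C\sum_{2\le j<k}j\,(s_j+j^{-5}+k^{-4})+Ck^2(s_k+k^{-4})\le C\big((\log k)^\gamma+(\log k)^2\big).$$
Since $\gamma\ge5/2$, this is at most $C(\log k)^\gamma$. Summing over $k<n$ completes the proof. ■

## VI. Discussion

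The exponent has a geometric meaning. A displacement of size $L$ passes with relative loss at most $s$ from an item to a nearby item under three conditions:

- The gap of the comparison is at most of order $Ls$.
- The two items are within an angle of order $s$, as seen from the anchor.
- The line of sight is within an angle of order $\sqrt s$ of the displacement.

The expected number of such comparisons has order
$$n^2L\,s^{1+(d-1)+(d-1)/2}=n^2Ls^\gamma .$$
To spread through the sample, the displacement must keep branching for about $\log n$ generations, which requires $s$ of order $1/\log n$. The transition thus occurs when $L$ has order $R_n$.

Theorem 2 is sharp for the same reason. The embeddings constructed in Theorem 1 reverse a comparison with $|G|\ge\kappa R_n$ and preserve all the others. Scaling down their displacements until just before that reversal gives equivalent embeddings with $\Delta(y)\ge\kappa R_n$.

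The heuristic for $dn\log n$ in [1] treats the objects already embedded as effectively fixed. They are indeed confined to within $CR_k$ of their true positions. However, a new object takes part in order $k^2$ comparisons, and the remaining freedom leaves order $k^2R_k=(\log k)^\gamma$ of them to be checked.

Counting embeddings cannot detect this effect. By Warren's theorem [16], $N\ge nd$ quadratic polynomials in $nd$ variables have at most $(8eN/nd)^{nd}$ strict sign patterns, so $O(dn\log n)$ bits always describe an $nd$-cell. Jamieson and Nowak noted that the available queries might be too uninformative to attain a counting bound. Theorem 1 shows that this happens for typical data when the answers must be certain.

## VII. Final remarks and extensions

The results concern fixed $d\ge2$ and large $n$, and the constants depend on $d$ and the density. They do not cover the line or a growing dimension. Theorem 3 counts queries and does not bound the time needed to test ambiguity.

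The lower bound uses the requirement of [1] that the comparisons asked determine all the others. It does not apply to an algorithm that may return a wrong answer with small probability, since such an algorithm may ignore a cascade that is possible but improbable.
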